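# A SHORT PROOF OF THE HAMILTON-JACOBI CHARACTERIZATION OF STATE-CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Altarovici, Bokanowski and Zidani on finite horizon optimal control with state constraints. Suppose that the data are Lipschitz continuous, the control set is compact, the sets of augmented velocities are convex, and the constraint set is non-empty and closed. Then the epigraph of the value function is the zero sublevel set of a locally Lipschitz function, which is the only continuous viscosity solution of a Hamilton-Jacobi equation with an obstacle. No controllability is assumed, and no growth condition is imposed on the solutions. The simplification lies in the uniqueness proof. The usual arguments on cones of dependence are replaced by a single maximization, in which the difference of two solutions is multiplied by an explicit weight.

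**Mathematics Subject Classification.** 49L25, 49J15, 35F21.

**Keywords and phrases.** State constraints, Hamilton-Jacobi equations, viscosity solutions, obstacle problems, comparison principle.

## 1. Introduction

Fix a horizon $T>0$ and a non-empty compact set $\mathcal A\subset\mathbb R^p$. A measurable control $\alpha$ with values in $\mathcal A$ determines a trajectory $y=y^\alpha_{t,x}$ in $\mathbb R^d$ and a cost:

$$\dot y(s)=f(s,y(s),\alpha(s)),\quad y(t)=x,\qquad C(t,x,\alpha):=\int_t^T\ell(s,y(s),\alpha(s))\,ds+\varphi(y(T)). \tag{1.1}$$

We study the least cost at which the state can be kept in a non-empty closed set $\mathcal K\subset\mathbb R^d$:

$$\vartheta(t,x):=\inf\big\{C(t,x,\alpha)\ \big|\ y^\alpha_{t,x}(s)\in\mathcal K\ \text{ for all } s\in[t,T]\big\},\qquad\inf\emptyset=+\infty. \tag{1.2}$$

When $\mathcal K=\mathbb R^d$, the function $\vartheta$ is characterized by a Hamilton-Jacobi (HJ) equation [3]. Under constraints it may be discontinuous or infinite. The classical characterizations then require an inward pointing condition [15] or an outward pointing condition [9] on $\partial\mathcal K$. Viability theory avoids these conditions by working with the epigraph [2, 6].

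Altarovici, Bokanowski and Zidani [1] described this epigraph by means of a continuous function, building on earlier work on maximum costs [4] and reachable sets [5]. Take a Lipschitz function $g$ with $\mathcal K=\{g\le0\}$, write $a\vee b:=\max(a,b)$, and set

$$w(t,x,z):=\inf_\alpha\ \Big[\big(C(t,x,\alpha)-z\big)\vee\max_{s\in[t,T]}g\big(y^\alpha_{t,x}(s)\big)\Big]. \tag{1.3}$$

Their main result holds under the Lipschitz and convexity assumptions (A1)–(A4) of Section 2. It says that $\vartheta(t,x)\le z$ exactly when $w(t,x,z)\le0$, that $w$ is locally Lipschitz, and that $w$ is the only continuous viscosity solution of

$$\min\Big(-\partial_tu+\max_{a\in\mathcal A}\big(-f(t,x,a)\cdot\nabla_xu+\ell(t,x,a)\,\partial_zu\big),\ \ u-g(x)\Big)=0\quad\text{in }[0,T)\times\mathbb R^{d+1}, \tag{1.4a}$$

$$u(T,x,z)=(\varphi(x)-z)\vee g(x). \tag{1.4b}$$

These are Theorem 3.1 and Propositions 3.3 and 3.4 of [1]. We prove all three, under the same assumptions and with the same numbers.

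The long part of the known proofs is uniqueness, because $f$ may be unbounded and the solutions may grow arbitrarily fast. The proof in [1] quotes a comparison theorem on cones from Crandall and Lions [7] and Ishii [12], itself proved by doubling the variables and passing to the limit. It then constructs a sequence of maximal cones that avoid the contact set with the obstacle, and finally iterates over short time intervals. The most recent treatment we know, by Hirsch, Sharpless, Lee and Herbert [11, Thm. 2], also adapts the cone of dependence argument (see [3, Chap. III] for its textbook form).

Here a sub-solution $u$ and a super-solution $v$ are compared by maximizing, once, the product

$$\Theta(\xi,\eta)\,\big(u(\xi)-v(\eta)-\delta\big),\qquad\Theta(\xi,\eta)=R\,t\,t'e^{3Lt}-1-|\xi|^2-k|\xi-\eta|^2,$$

over the set $\{\Theta\ge0\}$. The points $\xi$ and $\eta$ lie in space-time and have times $t$ and $t'$. The set $\{\Theta\ge0\}$ is compact, so growth at infinity plays no role. Where $\Theta$ is positive, it increases strictly if both points move with the same control. At a positive maximum, the two viscosity inequalities provide a control for which it does not. The argument needs no cones, no iteration in time, no auxiliary comparison theorem and no limit in the parameters.

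Doubling of variables and multiplicative cut-offs go back, for HJ equations, to [7]. The estimate of the squared distance between two trajectories is the one behind extremal aiming [13]. Our contribution is to combine these into one weight that settles the whole comparison. This uses the positive homogeneity of the Hamiltonian in (1.4a). We do not reprove the comparison theorems of [1, 11] for general Hamiltonians, which the main result does not need.

The other steps follow classical lines. In particular, the description of the epigraph rests on Filippov's compactness theorem [8], as it does in [1] and in the level set theorem of [10]. We claim no new idea for that step, but we prove the compactness instead of quoting it. The only outside tools are Gronwall's lemma, Carathéodory solutions of Lipschitz differential equations, the Arzelà-Ascoli theorem, the a.e. differentiability of Lipschitz curves, and Peano's space-filling curve.

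Section 2 contains the assumptions and the facts about trajectories. The main result is proved in Section 3, using the comparison principle of Appendix A.

## 2. Problem formulation

### 2.1. Assumptions and autonomous form

Throughout, $\mathcal K$ is non-empty and closed, $g$ is Lipschitz continuous with $\mathcal K=\{g\le0\}$, and the following hold.

**(A1)** $f:[0,T]\times\mathbb R^d\times\mathcal A\to\mathbb R^d$ is continuous, and Lipschitz in $(t,x)$ uniformly in $a$.

**(A2)** $\ell:[0,T]\times\mathbb R^d\times\mathcal A\to\mathbb R$ is continuous, and Lipschitz in $(t,x)$ uniformly in $a$.

**(A3)** $\varphi:\mathbb R^d\to\mathbb R$ is Lipschitz continuous.

**(A4)** For every $(t,x)$, the set $\{(f(t,x,a),-\ell(t,x,a)):a\in\mathcal A\}$ is convex.

It is convenient to count time among the state variables. Extend $f$ and $\ell$ to all $t\in\mathbb R$ by replacing $t$ with the nearest point of $[0,T]$. Put $D:=[0,T]\times\mathbb R^{d+1}$ and, for $\xi=(t,x,z)$,

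$$F(\xi,a):=\big(1,\ f(t,x,a),\ -\ell(t,x,a)\big),\qquad G(\xi):=g(x),\qquad\Phi(\xi):=\varphi(x)-z.$$

Each set $F(\xi,\mathcal A)$ is compact and convex. With $|\cdot|$ the Euclidean norm, there is $L>0$ such that

$$|F(\xi,a)-F(\eta,a)|\le L|\xi-\eta|,\qquad|F(\xi,a)|\le L(1+|\xi|). \tag{2.1}$$

For $\xi\in D$ and a measurable $\alpha:[0,\infty)\to\mathcal A$, let $Y=Y^\alpha_\xi$ solve $\dot Y=F(Y,\alpha)$, $Y(0)=\xi$. After a shift of the control in time, $Y(s)=\big(t+s,\ y(t+s),\ z-\int_t^{t+s}\ell\big)$. Thus (1.3) reads

$$w(\xi)=\inf_\alpha J(\xi,\alpha),\qquad J(\xi,\alpha):=\Phi\big(Y^\alpha_\xi(T-t)\big)\vee\max_{[0,T-t]}G(Y^\alpha_\xi). \tag{2.2}$$

### 2.2. Some properties of the trajectories

By (2.1) and Gronwall's lemma, on $[0,T]$ we have

$$|\dot Y^\alpha_\xi|\le M_\xi:=Le^{LT}(1+|\xi|)\ \text{ a.e.},\qquad|Y^\alpha_\xi-Y^\alpha_\eta|\le e^{LT}|\xi-\eta|. \tag{2.3}$$

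Moreover, $Y=Y^\alpha_\xi$ satisfies

$$\min_{a\in\mathcal A}\big|Y(s+h)-Y(s)-hF(Y(s),a)\big|\le LM_\xi h^2\qquad(0\le s<s+h\le T). \tag{2.4}$$

Indeed, by convexity the mean of $F(Y(s),\alpha(\theta))$ over $\theta\in[s,s+h]$ equals $F(Y(s),a)$ for some $a$. On the same interval, $|\dot Y(\theta)-F(Y(s),\alpha(\theta))|\le LM_\xi h$ a.e.

The next lemma is Filippov's [8]. The way of selecting the control is that of McShane and Warfield [14].

**Lemma 2.1.** *Assume (A1)–(A4). The trajectories issued from $\xi\in D$ form a compact subset of $C([0,T];\mathbb R^{d+2})$. Consequently the infimum in (2.2) is attained.*

*Proof.* By (2.3) and the Arzelà-Ascoli theorem, any sequence of trajectories has a subsequence converging uniformly to a Lipschitz curve $Y$. The limit satisfies (2.4). Dividing by $h$ and letting $h\to0$ gives $\dot Y(s)\in F(Y(s),\mathcal A)$ at each $s\in(0,T)$ where $Y$ is differentiable, hence almost everywhere.

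Restricting a Peano curve, we obtain a continuous map $\pi$ from a compact set $I\subset\mathbb R$ onto $\mathcal A$. For $s$ as above, let $r(s)$ be the least zero of the continuous function

$$r\in I\ \longmapsto\ e(s,r):=|\dot Y(s)-F(Y(s),\pi(r))|.$$

Then $r(s)\le c$ if and only if $\inf\{e(s,r):r\in I,\ r\le c\}=0$. This infimum can be taken over a countable dense subset, so it is measurable in $s$. Hence $\alpha:=\pi\circ r$, extended by a constant, is a measurable control, and $Y=Y^\alpha_\xi$ on $[0,T]$.

The last assertion follows because $J$ depends continuously on the trajectory. □

## 3. Characterization of the epigraph

### 3.1. The sublevel set of the auxiliary problem

**Theorem 3.1.** *Assume (A1)–(A4), and let $g$ be Lipschitz with $\mathcal K=\{g\le0\}$. For every $(t,x,z)\in D$,*

$$\vartheta(t,x)\le z\iff w(t,x,z)\le0.$$

*Hence $\vartheta(t,x)=\min\{z\in\mathbb R:w(t,x,z)\le0\}$, where $\min\emptyset=+\infty$.*

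*Proof.* If $w(t,x,z)\le0$, the optimal control given by Lemma 2.1 keeps the state in $\mathcal K$ and costs at most $z$. Conversely, let $\vartheta(t,x)\le z$ and $\varepsilon>0$. Some control keeps the state in $\mathcal K$ and costs at most $z+\varepsilon$, so $w(t,x,z)\le\varepsilon$. The formula follows, since $\vartheta(t,x)>-\infty$ by (2.3). □

**Remark 3.2.** No proof can avoid the closedness asserted in Lemma 2.1, because Theorem 3.1 implies it. Let $Y$ be a uniform limit of trajectories from $\xi$. Apply the theorem in $\mathbb R^{d+2}$ with dynamics $F$, zero costs, $\mathcal K=Y([0,T])$ and $g=\operatorname{dist}(\cdot,\mathcal K)$. The auxiliary value at $(0,\xi,0)$ is $0$, so some trajectory from $\xi$ stays in $\mathcal K$. It equals $Y$, since the first coordinate is time.

### 3.2. Regularity of $w$ and the HJ equation

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, $w$ is locally Lipschitz on $D$. For $\xi=(t,x,z)\in D$ and $0\le h\le T-t$, it satisfies the dynamic programming principle*

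$$w(\xi)=\min_\alpha\ \Big[w\big(Y^\alpha_\xi(h)\big)\vee\max_{[0,h]}G(Y^\alpha_\xi)\Big], \tag{3.1}$$

*and any optimal control for $\xi$ attains this minimum.*

*Proof.* Let $\Lambda$ be a Lipschitz constant for both $\Phi$ and $G$. Then $J(\xi,\alpha)$ is a $\Lambda$-Lipschitz function, for the uniform norm on $[0,T]$, of the stopped path $s\mapsto Y^\alpha_\xi(\min(s,T-t))$. By (2.3), the stopped paths from $\xi$ and $\eta$ with the same control differ by at most $(M_\xi+e^{LT})|\xi-\eta|$. Therefore

$$|w(\xi)-w(\eta)|\le\Lambda\,(M_\xi+e^{LT})\,|\xi-\eta|.$$

Next, (2.2) gives

$$J(\xi,\alpha)=J\big(Y^\alpha_\xi(h),\alpha(h+\cdot)\big)\vee\max_{[0,h]}G(Y^\alpha_\xi).$$

Minimizing first over $\alpha(h+\cdot)$ and then over $\alpha|_{[0,h]}$ yields (3.1) with an infimum. The bracket in (3.1) is at most $J(\xi,\alpha)$, so an optimal control attains it. □

Set $H(\xi,P):=\max_{a\in\mathcal A}(-F(\xi,a)\cdot P)$, and let $\nabla$ denote the gradient in all the variables $(t,x,z)$. Equation (1.4a) becomes

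$$\min\big(H(\xi,\nabla u),\ u-G\big)=0. \tag{3.2}$$

A function $u\in C(D)$ is a *sub-solution* at $\xi$ if $\min\big(H(\xi,\nabla\psi(\xi)),u(\xi)-G(\xi)\big)\le0$ whenever $\psi$ is $C^1$ near $\xi$ and $u-\psi$ has a local maximum at $\xi$ relative to $D$. *Super-solutions* are defined with local minima and the reverse inequality. We prove both properties of $w$ for $0\le t<T$, while uniqueness will use them only for $0<t<T$.

**Proposition 3.4.** *Under the assumptions of Theorem 3.1, $w$ is the only viscosity solution of (1.4) in $C(D)$.*

*Proof.* Condition (1.4b) holds by definition. Fix $\xi\in D$ with $t<T$.

Suppose that $w-\psi$ has a local minimum at $\xi$, and let $Y$ be an optimal trajectory from $\xi$. By (3.1), $w(\xi)\ge G(\xi)$ and $w(Y(h))\le w(\xi)$. For small $h>0$, estimate (2.4) then gives

$$0\ge\psi(Y(h))-\psi(\xi)\ge-hH(\xi,\nabla\psi(\xi))+o(h).$$

Thus $H(\xi,\nabla\psi(\xi))\ge0$, and $w$ is a super-solution.

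Suppose that $w-\psi$ has a local maximum at $\xi$. We may assume $w(\xi)>G(\xi)$, as otherwise there is nothing to prove. Let $Y$ be the trajectory of a constant control $a$. For small $h>0$ we have $\max_{[0,h]}G(Y)<w(\xi)$, so (3.1) forces $w(Y(h))\ge w(\xi)$. Hence $\psi(Y(h))\ge\psi(\xi)$, and $F(\xi,a)\cdot\nabla\psi(\xi)\ge0$. Since $a$ is arbitrary, $H(\xi,\nabla\psi(\xi))\le0$, and $w$ is a sub-solution.

Uniqueness follows from Theorem A.1, applied in both directions. □

## Appendix A. Comparison principle by a multiplicative weight

**Theorem A.1.** *Let $F$ be continuous with first component $1$ and satisfy (2.1), and let $G\in C(D)$. Let $u,v\in C(D)$ be respectively a sub-solution and a super-solution of (3.2) for $0<t<T$. If $u\le v$ at $t=T$, then $u\le v$ on $D$.*

*Proof.* Suppose not. By continuity, there are $\delta>0$ and $\xi_0\in D$, with positive time component, such that $u(\xi_0)-v(\xi_0)>\delta$.

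*The weight.* For $\xi,\eta\in D$ with time components $t,t'$, and for $R>0$, $k\ge1$, put

$$\Theta(\xi,\eta):=R\,t\,t'e^{3Lt}-1-|\xi|^2-k|\xi-\eta|^2.$$

By (2.1),

$$2\xi\cdot F(\xi,a)\le3L(1+|\xi|^2),\qquad2(\xi-\eta)\cdot\big(F(\xi,a)-F(\eta,a)\big)\le3L|\xi-\eta|^2.$$

Since the first component of $F$ is $1$ and $t,t'\ge0$, it follows that

$$F(\xi,a)\cdot\nabla_\xi\Theta+F(\eta,a)\cdot\nabla_\eta\Theta\ \ge\ 3L\,\Theta\qquad\text{for every }a\in\mathcal A. \tag{A.1}$$

Fix $R$ so large that $\Theta(\xi_0,\xi_0)>0$, a condition that does not involve $k$. On the set $S:=\{(\xi,\eta)\in D\times D:\Theta\ge0\}$ we have $t,t'>0$ and

$$|\xi|^2+k|\xi-\eta|^2\le RT^2e^{3LT}.$$

So $S$ is compact and lies in a ball independent of $k$. By uniform continuity, we can fix $k$ so large that

$$|u(\xi)-u(\eta)|,\quad|v(\xi)-v(\eta)|,\quad|G(\xi)-G(\eta)|\ \le\ \delta\qquad\text{on }S. \tag{A.2}$$

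*The maximum.* Let $m$ be the maximum over $S$ of $\Theta(\xi,\eta)\,(u(\xi)-v(\eta)-\delta)$, attained at $(\bar\xi,\bar\eta)$. Evaluating at $(\xi_0,\xi_0)$ shows that $m>0$. Hence

$$\Theta(\bar\xi,\bar\eta)>0\qquad\text{and}\qquad u(\bar\xi)>v(\bar\eta)+\delta. \tag{A.3}$$

By (A.2) and (A.3), $u>v$ at both $\bar\xi$ and $\bar\eta$. Neither point therefore has time $T$, and both are interior to $D$.

Near $(\bar\xi,\bar\eta)$ we have

$$u(\xi)-v(\eta)-\frac{m}{\Theta(\xi,\eta)}\le\delta,$$

with equality at $(\bar\xi,\bar\eta)$. Thus $m/\Theta(\cdot,\bar\eta)$ is a test function for the sub-solution $u$ at $\bar\xi$, and $-m/\Theta(\bar\xi,\cdot)$ is a test function for the super-solution $v$ at $\bar\eta$. Their gradients are $-c\nabla_\xi\Theta$ and $c\nabla_\eta\Theta$, where $c=m/\Theta^2>0$ and everything is evaluated at $(\bar\xi,\bar\eta)$.

*The contradiction.* The super-solution inequality gives $v(\bar\eta)\ge G(\bar\eta)$, together with some $a\in\mathcal A$ such that

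$$F(\bar\eta,a)\cdot\nabla_\eta\Theta\le0.$$

By (A.3) and (A.2), $u(\bar\xi)>G(\bar\eta)+\delta\ge G(\bar\xi)$. The sub-solution inequality therefore gives $H(\bar\xi,-c\nabla_\xi\Theta)\le0$. In particular, for the same $a$,

$$F(\bar\xi,a)\cdot\nabla_\xi\Theta\le0.$$

Adding the last two displays contradicts (A.1), because $\Theta(\bar\xi,\bar\eta)>0$. □

**Remark A.2** (two-player games)**.** Let $F$ depend continuously on a second control $b$ in a compact set, with (2.1) holding uniformly, and let $H=\max_a\min_b(-F\cdot P)$. The same proof applies. The super-solution inequality provides an $a$ that works for all $b$, and the sub-solution inequality provides a $b$ for this $a$. This gives the uniqueness assertion of [1, Thm. 5.2] as well.
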